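# Polyhedral Complexity Certification of Active-Set Methods: Arbitrary Warm Starts and a Sharp Rank Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-time model predictive control needs an advance bound on the number of iterations of its quadratic programming solver. Arnström and Axehill compute this bound exactly for active-set methods by partitioning the parameter space. Their method requires a starting point that is a known affine function of the parameter, produces nonconvex quadratic inequalities outside special cases, and enumerates every region. We show that the worst case over *all* feasible starting points is described exactly by polyhedra. For a prescribed affine start we define a rank and prove that the partition is polyhedral whenever the rank is at most one, which strictly generalizes the known conditions. In both settings a single mixed-integer linear program of polynomial size decides whether an iteration budget is met. The threshold is sharp: deciding whether a region is nonempty is NP-complete at rank two, and complete for the existential theory of the reals in general.

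## I. INTRODUCTION

A linear model predictive control (MPC) scheme solves one quadratic program (QP) per sample. The linear cost and the constraint bounds are affine in a parameter such as the measured state [2]. Under a hard deadline, the solver's effort must therefore be bounded for a whole multi-parametric QP (mpQP). Bounds that depend only on the dimensions are of little use for active-set methods, which can take exponentially many iterations [3].

Exact bounds for a given problem can be obtained by dividing the parameter set into regions on which the solver makes the same decisions. This was done for a linear programming (LP) method in [4] and for a dual QP method in [5]. Arnström and Axehill [1] gave a framework that covers primal, dual and LP methods together. Its central result [1, Thm. 1] is that the iterates are affine on each region once a constraint has been removed from the working set.

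Before the first removal, the regions in [1] are cut by indefinite quadratic inequalities. These are shown to disappear if the start is a constrained stationary point, or if both the start and the constraints are independent of the parameter. Otherwise one needs a nonconvex solver, or an outer approximation that may overestimate the iteration count. Later work treats rounding errors [6], execution time [7] and branch and bound [8], but to our knowledge does not weaken these conditions.

The main contribution of this paper is an exact polyhedral certification theory for a much larger class of starts, together with a proof of where it ends. We first sharpen [1, Thm. 1]: the affine maps, and the tests that select them, depend on the past only through the working set and the last removed constraint (Theorem 1). We then prove the following results, all of which allow a semi-definite Hessian and ties in the ratio test.

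1. If the start is an arbitrary feasible point, for example a previous solution or the output of a learned predictor, every region is a polyhedron (Theorem 2).
2. The partition is polyhedral for every affine start of *rank* at most one (Theorem 3). It is also polyhedral for soft-constrained problems in the limit of a large initial slack (Theorem 4).
3. For arbitrary and for rank-one starts, a budget of $K$ iterations on an mpQP with $m$ constraints is verified exactly by one mixed-integer linear program (MILP) with $O(Km)$ binary variables (Theorem 5).
4. At rank two it is NP-hard to distinguish a worst case of two iterations from an exponential one. For unrestricted rank, certification is complete for the existential theory of the reals, $\exists\mathbb R$ (Theorem 6).

For first-order methods, verification by MILP was developed in [9], and an NP-hardness result appears in [10]. Hardness is also known for the Lipschitz constant of an mpQP solution [11], and for predicting exponentially long simplex runs [12]. The hardness of recognizing nonempty regions has a different origin, since it arises before any constraint is removed.

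Section II specifies the algorithm and Section III derives its properties. Section IV contains the certification results and Section V their limits. Section VI works through an example.

## II. PRELIMINARIES

Consider the mpQP

$$\min_x\ \tfrac12x^THx+f(\theta)^Tx\quad\text{subject to}\quad Ax\le b(\theta).\tag{1}$$

Here $H\succeq0$, $A\in\mathbb R^{m\times n}$ has rows $a_i$, the functions $f,b$ are affine, and $\theta$ lies in a polyhedron $\Theta_0\subseteq\mathbb R^p$. The slack is $s(x)=b(\theta)-Ax$. A *polyhedron* may have both weak and strict inequalities; its emptiness is still decided by one LP. All arithmetic is exact.

### A. Equality constrained subproblems

A working set $\mathcal W$ is *regular* if the rows of $A_{\mathcal W}$ are independent and $\ker H\cap\ker A_{\mathcal W}=\{0\}$. In that case

$$\begin{pmatrix}H&A_{\mathcal W}^T\\A_{\mathcal W}&0\end{pmatrix}^{-1}=\begin{pmatrix}H^*_{\mathcal W}&T_{\mathcal W}\\T_{\mathcal W}^T&U_{\mathcal W}\end{pmatrix},\qquad H^*_{\mathcal W}\succeq0.\tag{2}$$

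The *constrained stationary point* (CSP) $x^*_{\mathcal W}$ minimizes the objective subject to $A_{\mathcal W}x=b_{\mathcal W}$. This point, its multiplier $\lambda_{\mathcal W}$ and its slack $v_{\mathcal W}=s(x^*_{\mathcal W})$ are affine in $\theta$.

### B. The active-set algorithm

We study the algorithm of [1], including its semi-definite extension. By [1, Sec. V], it also covers the Goldfarb–Idnani dual method and the simplex method. Ties go to the smallest index unless stated otherwise.

> **Algorithm 1.** Start from a regular $\mathcal W_0$ and a feasible $x_0$ at which $\mathcal W_0$ is active. In iteration $k=0,1,\dots$, put $\mathcal W=\mathcal W_k$.
>
> **a)** Suppose $\mathcal W$ is regular and $v_{\mathcal W}\ge0$. If $\lambda_{\mathcal W}\ge-\epsilon_d$, stop. Otherwise remove the index $l$ of the smallest multiplier and set $x_{k+1}=x^*_{\mathcal W}$.
>
> **b)** In all other cases, choose a direction $p_k$ and a set of *candidates*.
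> - If $\mathcal W$ is regular, then $p_k=x^*_{\mathcal W}-x_k$, and the candidates are the $i$ with $[v_{\mathcal W}]_i<0$.
> - If not, then $p_k$ solves $Hp_k=0$, $A_{\mathcal W}p_k=0$, $a_lp_k=-1$, and the candidates are the $i$ with $a_ip_k>0$. If there are none, stop: the QP is unbounded.
>
> Add the candidate $j$ that minimizes $\alpha^j=[s(x_k)]_j/(a_jp_k)$, and set $x_{k+1}=x_k+\alpha^jp_k$.

Here $\epsilon_d\ge0$ is a tolerance. An added constraint satisfies $a_jp_k>0$ while $A_{\mathcal W}p_k=0$, so additions preserve regularity. If removing $l$ destroys regularity, then $a_l$ is injective on $\ker H\cap\ker A_{\mathcal W}$. Hence $p_k$ is unique, and the next addition restores regularity.

For a sequence $\sigma=(\mathcal W_0,\dots,\mathcal W_K)$, the *region* $\Theta(\sigma)$ consists of the $\theta\in\Theta_0$ whose run begins with $\sigma$. The worst-case number of iterations $N^{\max}$ exceeds $K$ exactly when one of these regions is nonempty.

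The stopping tests are affine in $\theta$. So is the test for removing $l$ from a regular $\mathcal W$:

$$v_{\mathcal W}\ge0,\qquad[\lambda_{\mathcal W}]_l<-\epsilon_d,\qquad[\lambda_{\mathcal W}]_l\le[\lambda_{\mathcal W}]_i\quad(i\in\mathcal W),\tag{3}$$

where the last inequality is strict for $i<l$. Only additions need further analysis.

## III. PROPERTIES OF THE ACTIVE-SET ALGORITHM

### A. Phases

The iterations of type a) divide a run into *phases*. To each phase we attach a vector $g$. For the initial phase, $g=H(x_0-x^*_{\mathcal W_0})$. For a phase that follows the removal of $l$, $g=a_l^T$. Let $\mathcal L(\mathcal W)$ be the set of $(x,t)$ such that, for some $\mu$,

$$Hx+f(\theta)+A_{\mathcal W}^T\mu=tg,\qquad A_{\mathcal W}x=b_{\mathcal W}(\theta).\tag{4}$$

After a removal, this is the classical description of QP pivoting as driving one multiplier to zero; see [13].

**Lemma 1.** In every iteration $k$ of a phase, $\mathcal L(\mathcal W_k)$ is a line containing a point $(x_k,t_k)$ with $t_k>0$, and $t_k$ is nonincreasing during the phase. For $\mathcal W=\mathcal W_k$, the line is

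$$\{(x^*_{\mathcal W}+tH^*_{\mathcal W}g,\ t):t\in\mathbb R\}$$

if $\mathcal W$ is regular, and $\{(x_k+\gamma p_k,\ t_k):\gamma\in\mathbb R\}$ otherwise.

*Proof:* The first point of a phase satisfies (4) with $t=1$ in the initial phase. In a later phase, $t$ is the negative of the removed multiplier.

For regular $\mathcal W$, the formula follows from (2). An addition has $\alpha^j\in[0,1)$ and leads to the point of the line with $t_{k+1}=(1-\alpha^j)t_k$.

For nonregular $\mathcal W$, a difference of two solutions of (4) satisfies
$$H\Delta x+A_{\mathcal W}^T\Delta\mu=\Delta t\,a_l^T,\qquad A_{\mathcal W}\Delta x=0.$$
Multiplying by $p_k^T$ gives $\Delta t=0$. Multiplying by $\Delta x^T$ then gives $H\Delta x=0$, so $\Delta x$ is a multiple of $p_k$. Every such multiple preserves (4), and we take $t_{k+1}=t_k$.

In both cases $(x_{k+1},t_{k+1})$ lies in $\mathcal L(\mathcal W_{k+1})$, with a zero multiplier for the new constraint. ∎

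### B. Additions after a removal

Let $l$ be the last removed constraint and $\mathcal W=\mathcal W_k$. Put $d=-H^*_{\mathcal W}a_l^T$ if $\mathcal W$ is regular, and $d=p_k$ otherwise. This vector depends only on $(\mathcal W,l)$, and $p_k$ is a positive multiple of it.

**Theorem 1.** If $a_jd>0$, then $\mathcal L(\mathcal W)$ contains a unique point $(x^j,t^j)$ at which $j$ is active. This point is an affine function of $\theta$ determined by $(\mathcal W,l,j)$ alone. Constraint $j$ is added if and only if

$$a_jd>0,\quad t^j>0,\quad s(x^j)\ge0,\quad[s(x^j)]_i>0\ \text{ for all }i<j\text{ with }a_id>0.\tag{5}$$

In that case $x_{k+1}=x^j$.

*Proof:* Together with $a_jx=[b(\theta)]_j$, the equations (4) form a square system in $(x,\mu,t)$ with a constant matrix and an affine right-hand side. It is nonsingular by Lemma 1, the inequality $a_jd>0$, and the independence of the rows of $A_{\mathcal W}$.

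The first two conditions in (5) say that $j$ is a candidate. For nonregular $\mathcal W$, this holds because $t^j=t_k>0$. For regular $\mathcal W$, the slack of $j$ along the line is $[v_{\mathcal W}]_j+t\,a_jd$, which is nonnegative at $t_k>0$. It is therefore negative at $t=0$ exactly when its slope and its root are positive.

A candidate $j$ minimizes the step length exactly when $x^j$ is feasible, because noncandidates stay satisfied between $x_k$ and $x^j$. Another index $i$ is a tied candidate exactly when $a_id>0$ and $[s(x^j)]_i=0$, since then $t^i=t^j>0$. The last condition in (5) is thus the tie rule. ∎

### C. Additions in the initial phase

Put $u=s(x_0)$ and $v=v_{\mathcal W_0}$. For regular $\mathcal W\supseteq\mathcal W_0$, define

$$E_{\mathcal W}=I-AT_{\mathcal W}I_{\mathcal W},\qquad u_{\mathcal W}=E_{\mathcal W}u,\qquad D_{ji}=[u_{\mathcal W}]_j[v_{\mathcal W}]_i-[u_{\mathcal W}]_i[v_{\mathcal W}]_j,$$

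where $I_{\mathcal W}$ selects the rows in $\mathcal W$. The next lemma recasts the quadratic test of [1, Sec. IV-B] in terms of these determinants.

**Lemma 2.** We have $v_{\mathcal W}=E_{\mathcal W}v$, and the slack on $\mathcal L(\mathcal W)$ is $tu_{\mathcal W}+(1-t)v_{\mathcal W}$. In the initial phase, Algorithm 1 adds the candidate that minimizes $[u_{\mathcal W}]_i/(-[v_{\mathcal W}]_i)$. Equivalently, it adds $j$ if and only if

$$[v_{\mathcal W}]_j<0,\qquad D_{ji}\ge0\ \text{ for all }i,\qquad D_{ji}>0\ \text{ for all }i<j\text{ with }[v_{\mathcal W}]_i<0.\tag{6}$$

*Proof:* The point $y=tx_0+(1-t)x^*_{\mathcal W_0}$ solves (4) for $\mathcal W_0$. By (2), $A_{\mathcal W}T_{\mathcal W}=I$ and $HT_{\mathcal W}=-A_{\mathcal W}^TU_{\mathcal W}$. Hence $y+T_{\mathcal W}I_{\mathcal W}s(y)$ solves (4) for $\mathcal W$. Its slack is $E_{\mathcal W}(tu+(1-t)v)$, which proves the first two claims.

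A step decreases $t$, and candidate $i$ becomes active when $(1-t)/t=[u_{\mathcal W}]_i/(-[v_{\mathcal W}]_i)$. This gives the ratio rule. Where candidate $j$ becomes active, the slack of $i$ equals $D_{ji}/[u_{\mathcal W}-v_{\mathcal W}]_j$. The denominator is positive, so (6) follows as in Theorem 1. ∎

## IV. CERTIFICATION WITH LINEAR INEQUALITIES

### A. Arbitrary starting points

We call the start *free* if $x_0$ may be any feasible point at which $\mathcal W_0$ is active, and ties in the initial phase may be resolved in any way. Then $\Theta(\sigma)$ denotes the set of parameters for which some such run begins with $\sigma$. As in the error analysis of [6], regions may now overlap.

Treating $x_0$ as an extra parameter would give quadratic regions. Their projections, however, are polyhedra.

**Theorem 2.** Let the start be free, and let $j_0,\dots,j_{\kappa-1}$ be the additions in the initial phase of $\sigma$. Then $\theta\in\Theta_0$ belongs to $\Theta(\sigma)$ if and only if

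1. $\mathcal W_0,\dots,\mathcal W_\kappa$ are regular, and $[v_{\mathcal W_k}]_{j_k}<0$ for $k<\kappa$;
2. $\mathcal W_\kappa$ is active at some feasible point $\hat x$;
3. the later changes in $\sigma$ satisfy (3) or (5).

Hence $\Theta(\sigma)$ is a polyhedron, and one LP in $(\theta,\hat x)$ decides whether it is empty. If the constraints active at $\hat x$ are linearly independent, then $\sigma$ is realized by a start whose initial phase has no ties.

*Proof:* The conditions are necessary, with $\hat x=x_\kappa$.

Conversely, start at $\hat x$. In iteration $k<\kappa$, constraint $j_k$ is a candidate with step length zero, so it may be added. If $\sigma$ continues, (3) shows that iteration $\kappa$ moves to $x^*_{\mathcal W_\kappa}$ and makes the prescribed removal. Theorem 1 and (3) give the remaining changes.

Now suppose the active constraints at $\hat x$ are independent. After a small move of $\hat x$, exactly the constraints in $\mathcal W_\kappa$ are active. For small $\varepsilon>0$ there is then a feasible $x_0=\hat x+O(\varepsilon)$ with slack zero on $\mathcal W_0$ and slack $\varepsilon^{\kappa-k}$ on $j_k$.

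For $k<\kappa$, the definition of $E_{\mathcal W}$ gives $u_{\mathcal W_k}=u+O(\varepsilon^{\kappa-k+1})$. Its entry $j_k$ is $O(\varepsilon^{\kappa-k})$. Every other entry outside $\mathcal W_k$ is at least a positive constant times $\varepsilon^{\kappa-k-1}$. Since $v_{\mathcal W_k}$ does not depend on $\varepsilon$, the index $j_k$ is the unique minimizer in Lemma 2 for small $\varepsilon$. ∎

*Remark 1.* The resulting $N^{\max}$ is valid for every initialization rule, however nonlinear. The independence condition always holds for proper box constraints and for the nonnegativity constraints of the dual QP. In these cases the bound is attained by Algorithm 1 with its own tie rule. If $\mathcal W_0$ is also unknown, the theorem applies to each regular choice of it.

### B. Affine starting points

Now let $x_0$ be a prescribed affine function of $\theta$, so that $u$ and $v$ are affine.

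**Definition 1.** The start has *rank at most $r$* if one of the functions $u+\beta v$ with $\beta\in\mathbb R$, or the function $v$, maps $\Theta_0$ into a linear subspace of dimension at most $r$.

Call this function $c$, and write $c=C\varphi(\theta)$ with $C\in\mathbb R^{m\times r}$ and $\varphi$ affine. Put $c'=v$ if $c=u+\beta v$, and $c'=-u$ if $c=v$. In both cases

$$D_{ji}=[E_{\mathcal W}c]_j[E_{\mathcal W}c']_i-[E_{\mathcal W}c']_j[E_{\mathcal W}c]_i.\tag{7}$$

In statements about running time, all data are rational and this representation of $c$ is given.

**Theorem 3.** If the start has rank at most one, then every region $\Theta(\mathcal W_0,\dots,\mathcal W_K)$ is a union of at most three polyhedra. Each is defined by $O(Km)$ inequalities in addition to those of $\Theta_0$.

*Proof:* Split $\Theta_0$ according to the sign of the scalar $\varphi$. On each of the three parts, $\hat c=\operatorname{sgn}(\varphi)C$ is constant and $c=|\varphi|\hat c$. In this proof, subscripts denote components after multiplication by $E_{\mathcal W}$. By (7), $D_{ji}$ has the sign of the affine function

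$$\hat D_{ji}=\hat c_jc'_i-c'_j\hat c_i.$$

It remains to treat the tie rule in (6), which forbids $\hat D_{ji}=0$ together with $v_i<0$. We may assume $v_j<0$.

- If $c=v$, the sign of $v_i$ is constant. The rule is void or reads $\hat D_{ji}>0$.
- If $c'=v$ and $\hat c_j\ne0$, then $\hat D_{ji}=0$ implies $v_i=v_j\hat c_i/\hat c_j$, whose sign is constant. The same conclusion holds.
- If $c'=v$ and $\hat c_j=0$, then $\hat D_{ji}=-v_j\hat c_i$ has constant sign. The rule is void or reads $v_i\ge0$.

Thus (6) consists of $O(m)$ affine inequalities, as do (3) and (5). ∎

A sequence has at most $m$ extensions by one iteration, so a depth-first search gives the following.

**Corollary 1.** For a free start or a start of rank at most one, all nonempty regions up to any given length can be listed with $O(m)$ LPs per listed region.

### C. Special cases

Both conditions of [1] are instances of Theorem 3. A start at a CSP has $u-v=0$. A constant start with constant constraints has constant $u$. New instances include:

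- a start that moves with the constraints so that its slack is constant, or is an affine scalar multiple of a fixed vector;
- a start whose first step is always parallel to one fixed vector, since $u-v=Ap_0$;
- a fixed QP whose starting point ranges over a polyhedron, since $v$ is then constant.

In the MPC examples of [1], the quadratic inequalities came from soft state constraints, initialized with a large slack variable. They disappear when that value tends to infinity.

**Theorem 4.** Let $x_0=\bar x(\theta)+Mw$, with $\bar x$ affine and $Aw\le0$. Suppose that the *hard* constraints $\mathcal H=\{i:a_iw=0\}$ include $\mathcal W_0$. Suppose also that their slacks at $\bar x(\theta)$ are constant, nonnegative, and zero on $\mathcal W_0$. Then for each $\theta$, the working-set sequence is the same for all sufficiently large $M$. The regions of these limiting sequences are finite unions of polyhedra.

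*Proof:* Write $u=\bar u+Me$ with $e=-Aw\ge0$. The start is feasible for large $M$. With subscripts as in the previous proof,

$$D_{ji}=M(e_jv_i-e_iv_j)+(\bar u_jv_i-\bar u_iv_j).$$

There are finitely many such expressions. For fixed $\theta$ their signs are eventually constant, and hence so is the sequence. It suffices to show that, for two candidates $i,j$ in an iteration $k$ of the limiting initial phase, the limiting sign is decided by affine functions.

The first bracket is affine and decides the sign unless it vanishes. Suppose it vanishes and $(e_i,e_j)\ne0$. Then $(v_i,v_j)=\gamma(e_i,e_j)$, where $\gamma$ has the sign of $-e_j$. The second bracket equals $\gamma(\bar u_je_i-\bar u_ie_j)$, so it has the sign of an affine function.

Suppose instead that $e_i=e_j=0$. Feasibility gives $t_k\bar u_j+(1-t_k)v_j\ge0$ with $v_j<0$, so $t_k$ stays bounded away from zero as $M\to\infty$. While $\mathcal W\subseteq\mathcal H$ we have $E_{\mathcal W}e=e$. By Lemma 2, the first addition outside $\mathcal H$ therefore happens at $t=O(1/M)$. Since $t$ never increases, no such addition precedes iteration $k$.

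Hence $\mathcal W_k\subseteq\mathcal H$ and $i,j\in\mathcal H$. The numbers $\bar u_i,\bar u_j$ then depend only on the hard slacks, which are constant. So the second bracket is affine. ∎

The limiting run can be executed online by comparing the two brackets lexicographically.

### D. A compact formulation

Corollary 1 may still have to visit exponentially many regions. Because the tests (3), (5) and (6) involve no earlier step lengths, all regions can be described at once. We use the standard device of selecting equations of a KKT system by binary variables [14].

**Theorem 5.** Let the start be free or of rank at most one, and let $K\ge1$. In time polynomial in $K$ and the input size, one can construct an MILP with objective $\delta$ that has

- $O(Km)$ binary variables;
- $O(p+K(n+m))$ continuous variables and constraints, in addition to the constraints of $\Theta_0$.

Its feasible points with $\delta>0$ encode exactly the sequences $(\mathcal W_0,\dots,\mathcal W_K)$ with nonempty regions. In particular, $N^{\max}>K$ if and only if its maximum is positive. No bounds on $\theta$, the iterates or the multipliers are needed.

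*Proof:* For each $k<K$, use $O(m)$ binaries to record $\mathcal W_k$, the type of change, the changed index, and the last removed index if there is one. Prefix sums mark the indices smaller than the changed one. The consistency of these records takes $O(m)$ linear constraints. Let $S_k(x,\mu;y,z)$ denote the conditions

$$Hx+A^T\mu=y,\qquad a_ix=z_i\ \ (i\in\mathcal W_k),\qquad\mu_i=0\ \ (i\notin\mathcal W_k).$$

We impose $\theta\in\Theta_0$ and, for each $k$, one of the following blocks, with fresh continuous variables. We check each block assuming inductively that the run has reached $\mathcal W_k$.

*Removal of $l$.* Require $S_k(x,\mu;-f,b)$ and $s(x)\ge0$. With a scalar $\omega$, require $\mu_l=\omega<-\epsilon_d$ and $\mu_i\ge\omega$ for all $i$, strictly for $i<l$. For regular $\mathcal W_k$ this is (3). For nonregular $\mathcal W_k$ it is infeasible, because the line in Lemma 1 has no point with $t=0$.

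*Addition of $j$ after a removal of $l$.* Require

$$S_k(x,\mu;\,ta_l^T-f,\,b),\qquad t>0,\qquad s(x)\ge0,\qquad[s(x)]_j=0,$$
$$S_k(d',\mu';\,-t'a_l^T,\,0),\qquad t'\ge0,\qquad a_ld'\le0,\qquad a_jd'>0.$$

For each $i<j$, require also that $[s(x)]_i>0$ or $a_id'\le0$. The terms $ta_l^T$ and $t'a_l^T$ are represented as $A^T$ times a vector that is forced to vanish outside $l$.

By (2) and the proof of Lemma 1, the first three conditions of the second line say that $d'$ is a nonnegative multiple of $d$. This holds for regular and nonregular $\mathcal W_k$ alike. The block is therefore equivalent to (5).

*Initial addition of $j$, free start.* Require $S_k(x,\mu;-f,b)$, $[s(x)]_j<0$ and $[s(\hat x)]_j=0$. Here $\hat x$ is shared by all blocks, is feasible, and has $\mathcal W_0$ active. This is exact by Theorem 2. Regularity follows inductively from the run that starts at $\hat x$.

*Initial addition of $j$, rank one.* Binaries record $\operatorname{sgn}\varphi$, and hence $\hat c$. For any vector $z$, we have $E_{\mathcal W_k}z=z-Ax$ whenever $S_k(x,\mu;0,z)$ holds. We can therefore represent the images under $E_{\mathcal W_k}$ of

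$$v,\qquad\hat c,\qquad c',\qquad z=\varsigma c'+\tau\hat c,$$

where $\tau$ is continuous and $\varsigma\in\{-1,0,1\}$ is selected by binaries. With subscripts as in Theorem 3, require $\varsigma=\operatorname{sgn}\hat c_j$.

If $\varsigma\ne0$, require $z_j=0$, which gives $z_i=\hat D_{ji}/|\hat c_j|$. If $\varsigma=0$, require $\tau=-c'_j$, which gives $z_i=\hat D_{ji}$. Now impose (6) with $z_i$ in place of $D_{ji}$.

*Conversion to an MILP.* With $O(m)$ further binaries per iteration, every remaining requirement says that an affine inequality holds when some binary $\chi$ equals one. Multiply all constant terms by a new variable $h>0$. The inequalities become homogeneous in the vector $\zeta$ of continuous variables, so we may impose $\|\zeta\|_\infty\le1$.

Replace the conditional inequalities $\pi^T\zeta\ge0$ and $\pi^T\zeta>0$, respectively, by

$$\pi^T\zeta\ge-\|\pi\|_1(1-\chi),\qquad\pi^T\zeta\ge\delta-(\|\pi\|_1+1)(1-\chi),$$

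and require $0\le\delta\le h$. Dividing a solution with $\delta>0$ by $h$ gives a solution of the blocks. Conversely, any solution of the blocks can be scaled to one with $\delta>0$. ∎

## V. LIMITS OF POLYHEDRAL CERTIFICATION

We now show that rank one cannot be replaced by rank two. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability of polynomial inequalities over the reals. It contains NP. Throughout, $K$ is written in unary.

**Theorem 6.** The two basic certification problems have the following complexity.

| Start | Is $\Theta(\sigma)\ne\emptyset$? | Is $N^{\max}>K$? |
|---|---|---|
| Free, or rank at most one | polynomial time | NP-complete |
| Rank at most $r$, for fixed $r\ge2$ | NP-complete | NP-complete |
| Affine, of any rank | $\exists\mathbb R$-complete | $\exists\mathbb R$-complete |

At rank two, it is NP-hard to distinguish $N^{\max}=2$ from $N^{\max}\ge2^{n-2}$. For unrestricted rank, it is $\exists\mathbb R$-hard to distinguish $N^{\max}\le n$ from $N^{\max}\ge2^{n/2}$. All lower bounds hold with $H\succ0$, constant $b$ and $\epsilon_d=0$.

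### A. Encoding product inequalities

We use the Klee–Minty cube [3] in the form given in [15, Ch. 4]:

$$Y=\Big\{y\in\mathbb R^\nu:\ y\ge0,\quad y_i+2\sum_{j<i}10^{i-j}y_j\le100^{i-1}\ \ (1\le i\le\nu)\Big\},\qquad\pi_i=10^{\nu-i}.$$

This polytope is simple. Started at $0$, the most-negative-multiplier rule for minimizing $-\pi^Ty$ visits all $2^\nu$ vertices.

At each vertex, the multipliers have the distinct absolute values $1,10,\dots,10^{\nu-1}$. To see this, let $w_i$ be the slack of the $i$th upper constraint. At a vertex, exactly one of $y_i,w_i$ vanishes. The sums $\omega_i=\sum_{j\le i}10^{i-j}y_j$ satisfy
$$\omega_i=y_i+10\omega_{i-1}=100^{i-1}-w_i-10\omega_{i-1},$$
and expanding $\pi^Ty=\omega_\nu$ in the vanishing slacks gives the claim.

**Lemma 3.** Let $\ell_{j1},\dots,\ell_{j4}$, for $j=1,\dots,q$, be affine functions with values in $[1/L,L]$ on $\Theta_0$. Let $S\subseteq\Theta_0$ be the set on which all the *tests*

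$$\ell_{j1}\ell_{j2}>\ell_{j3}\ell_{j4}$$

hold. In time polynomial in $\nu$ and the input size, one can construct a strictly convex mpQP with $n=2q+\nu$ and constant $b$, an affine start, and a sequence $\sigma$ such that:

1. $\Theta(\sigma)=S$;
2. the run has at least $2^\nu$ iterations on $S$, and at most $3q-1$ outside $S$;
3. the rank is at most $\dim\operatorname{span}\{1,\ell_{j1},\ell_{j3}:j\le q\}$.

*Proof:* The variables are $z^{(1)},\dots,z^{(q)}\in\mathbb R^2$ and $y\in\mathbb R^\nu$. Put

$$\Lambda=4L^2,\qquad\rho=4L^4,\qquad Q=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad\zeta^{(j)}=-(\Lambda\ell_{j4},\ \ell_{j2})^T.$$

We minimize

$$\sum_j\tfrac12(z^{(j)}-\zeta^{(j)})^TQ(z^{(j)}-\zeta^{(j)})+\eta\Big[\Big(\sum_jz^{(j)}_2-1\Big)\pi^Ty+\tfrac\varepsilon2\|y\|^2\Big]$$

subject to $-\Gamma z^{(j)}\le0$ and $y\in Y$. In each block, the bound on the first component has the smaller index.

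Choose $\varepsilon>0$ so that adding $\frac\varepsilon2\|y\|^2$ to $-\pi^Ty$ changes every vertex multiplier of $Y$ by less than $1/4$. By Cramer's rule, polynomially many bits suffice. Put $\eta=\varepsilon/(2q\|\pi\|^2)$ and $\Gamma=2\Lambda L/\eta$. Since $Q\succeq I$, a Schur complement shows that the Hessian is positive definite.

Start at $z^{(j)}=\rho^j(\Lambda\ell_{j1},\ell_{j3})^T$ and $y=0$, with $\mathcal W_0$ consisting of the bounds $y\ge0$. Claim 3 follows by taking $c=u$.

*The blocks.* While the bounds $y\ge0$ are in the working set, the subproblems separate over the blocks. Dropping the index $j$, the CSP of a block is as follows.

| Bounds in $\mathcal W$ | CSP | Property |
|---|---|---|
| none | $(-\Lambda\ell_4,\ -\ell_2)$ | both bounds violated |
| first | $(0,\ \Lambda\ell_4/2-\ell_2)$ | $z_2\ge1$, multiplier $3\Lambda\ell_4/(2\Gamma)>0$ |
| second | $(\ell_2/2-\Lambda\ell_4,\ 0)$ | first bound violated |
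| both | $(0,0)$ | multipliers $(2\Lambda\ell_4-\ell_2)/\Gamma>0$ and $(2\ell_2-\Lambda\ell_4)/\Gamma<0$ |

*The initial phase.* In an untouched block, the two ratios of Lemma 2 are $\rho^j\ell_1/\ell_4$ and $\rho^j\ell_3/\ell_2$. Thus the second bound is added first exactly when test $j$ holds. In that case the first bound follows, with ratio

$$\rho^j\,\frac{\Lambda\ell_1-\ell_3/2}{\Lambda\ell_4-\ell_2/2}\le2L^2\rho^j.$$

The ratios of later untouched blocks are at least $\rho^{j+1}/L^2=4L^2\rho^j$, so the blocks are processed in order. Let $\sigma$ add the second and then the first bound of each block in turn. This proves claim 1.

*Outside $S$.* Some block has $z_2\ge1$ at the first feasible CSP and keeps that value. The multipliers of $y\ge0$ equal $\eta(\sum_jz_2^{(j)}-1)\pi\ge0$, so $y$ never moves. Each of the $q'\le q-1$ blocks whose test holds needs one removal, after which its CSP is feasible. The run has $q+2q'+1\le3q-1$ iterations.

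*On $S$.* The first feasible CSP is $(z,y)=(0,0)$. Consider any vertex with $z=0$. The multipliers of the bounds on $z$ exceed $-\Lambda L/\Gamma=-\eta/2$, because $\pi^Ty\ge0$. The multipliers of the constraints of $Y$, divided by $\eta$, are within $1/4$ of their LP values.

Unless $y$ is LP-optimal, the algorithm therefore removes the same constraint as the simplex method. At the other end of the resulting edge, the new constraint has a positive multiplier. The CSP thus lies beyond that end, and the new constraint is added. Hence all $2^\nu$ vertices are visited. ∎

### B. Proof of Theorem 6

*Upper bounds.* For a given $\sigma$, the tests (3), (5) and (6) can be computed in polynomial time. Theorems 2 and 3 reduce emptiness in the first row to LP. Guessing $\sigma$ then places the question $N^{\max}>K$ in NP.

For the last row, use the blocks of Theorem 5, imposing (6) directly in the initial phase. This is an existential formula of polynomial size.

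For fixed $r$, guess $\sigma$ and the signs of all functions in its tests. Introduce variables $\phi=\varphi(\theta)\in\mathbb R^r$, and a margin $\delta>0$ for the strict inequalities. By (7), the conditions become $G\theta\le h$, where the entries of $G$ and $h$ are affine in $(\phi,\delta)$.

If this system is solvable, it has a solution with $\theta_J=G_{IJ}^{-1}h_I$ and all other coordinates zero, for some nonsingular, possibly empty, submatrix $G_{IJ}$. Guess $I$ and $J$. Cramer's rule leaves polynomial conditions in the $r+1$ variables $(\phi,\delta)$, of polynomial degree and bit size. In a fixed number of variables, their solvability is decidable in polynomial time [16]. Both problems are thus in NP.

*Hardness in the first row.* Minimize $\sum_i(\frac12x_i^2-\gamma_i(\theta)x_i)$ over $x\ge0$, with all bounds in $\mathcal W_0$. The only possible start is $0$, and it has rank zero. The run has $1+|\{i:\gamma_i(\theta)>0\}|$ iterations.

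Given a 3SAT formula with $N$ variables, let $\Theta_0=[0,1]^N$ and give the literals the values $\theta_i$ and $1-\theta_i$. Take as the $\gamma$'s the functions $\frac14-\theta_i$ and $\theta_i-\frac34$ and, for each clause, its sum of literal values minus $\frac34$. Let $K$ be the number of variables plus the number of clauses.

Exceeding $K$ iterations requires every $\theta_i\notin[\frac14,\frac34]$ and a literal above $\frac14$ in every clause. Rounding $\theta$ then satisfies the formula. Conversely, a satisfying assignment gives $K+1$ iterations.

*Hardness at rank two.* We adapt the encoding of binary variables by one concave square from [17], [18]. Given a 3SAT formula, take parameters $\xi_i\in[0,1]$ and $\xi_{ij}\in[0,1]$ for $i<j\le N$. Define $\Theta_0$ by $\xi_{ij}\ge\xi_i+\xi_j-1$ and by requiring the literal values in each clause to sum to at least one. Put

$$a=\sum_i4^{-i}\xi_i,\qquad B=\sum_i16^{-i}\xi_i+2\sum_{i<j}4^{-i-j}\xi_{ij},\qquad\psi_i=\xi_i(1-\xi_i).$$

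Since $\xi_{ij}\ge\max(0,\xi_i+\xi_j-1)\ge\xi_i(\xi_i+\xi_j-1)$, we have $\xi_{ij}-\xi_i\xi_j\ge-\psi_i$. Therefore

$$B-a^2\ \ge\ \sum_i4^{-i}\psi_i\Big(4^{-i}-2\sum_{j>i}4^{-j}\Big)\ \ge\ \frac13\sum_i16^{-i}\psi_i.$$

If $B-a^2<16^{-N-1}$, then every $\psi_i<3/16$, so $\xi_i\notin[\frac14,\frac34]$. Every clause has a literal of value at least $\frac13$, so rounding satisfies the formula. Conversely, a satisfying assignment with $\xi_{ij}=\xi_i\xi_j$ gives $B=a^2$. The formula is thus satisfiable exactly when the single test

$$(1+a)(1+a)>1\cdot(1+2a+B-16^{-N-1})$$

holds somewhere in $\Theta_0$. Lemma 3 with $q=1$, $L=2$ and $\nu=N+1$ gives a start of rank at most two and the stated gap.

*Hardness at unrestricted rank.* It is $\exists\mathbb R$-complete to decide whether there are points in the plane with prescribed nonzero orientations of all triples [19], [20]. After scaling and translation, this is a system of strict quadratic inequalities $P(\xi)>0$ in $\xi\in[1,2]^N$.

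Introduce parameters $\xi^-_{ij},\xi^+_{ij}\in[\frac12,5]$ with the tests
$$\xi_i\xi_j>\xi^-_{ij}\cdot1,\qquad\xi^+_{ij}\cdot1>\xi_i\xi_j.$$
In each $P$, replace $\xi_i\xi_j$ by $\xi^-_{ij}$ if its coefficient is positive, and by $\xi^+_{ij}$ otherwise. For the resulting affine function $\tilde P$, add the test $(\tilde P+R)\cdot1>R\cdot1$. Here $R\ge1$ is a constant such that $\tilde P+R\ge1$ on the parameter box.

The tests imply $P\ge\tilde P>0$. Conversely, a solution of the original system passes all tests when the $\xi^\pm_{ij}$ are chosen close enough to $\xi_i\xi_j$. Lemma 3 with $\nu=2q$ completes the proof. ∎

*Remark 2.* For an unsatisfiable formula, the rank-two instance has a single run of two iterations. Unless $\mathrm P=\mathrm{NP}$, no algorithm can therefore list the regions at rank two in time polynomial in the input and output sizes, in contrast with Corollary 1. Likewise, Theorem 5 cannot be extended to all affine starts unless $\mathrm{NP}=\exists\mathbb R$.

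## VI. AN EXAMPLE

Take $H=Q$ from Lemma 3, the constraints $x\ge0$, and the unconstrained minimizer $(-8,-\theta_2)$. Let $\Theta_0=[1,2]^2$, $\mathcal W_0=\emptyset$ and $\epsilon_d=0$. The two possible runs are

$$\emptyset\to\{1\}\qquad\text{and}\qquad\emptyset\to\{2\}\to\{1,2\}\to\{1\}.$$

By Lemma 2, the longer one occurs when $8[x_0]_2<\theta_2[x_0]_1$. Its region depends on the start as follows.

| Start | Type | Region of the longer run |
|---|---|---|
| any $x_0\ge0$ | free (Theorem 2) | $\Theta_0$ |
| $\theta_1(16,3)$ | rank one (Theorem 3) | $\theta_2>3/2$ |
| $(8\theta_1,2)+M(16,3)$, $M\to\infty$ | limit (Theorem 4) | $\theta_2>3/2$, or $\theta_2=3/2$ and $\theta_1>4/3$ |
| $(8\theta_1,2)$ | rank two | $\theta_1\theta_2>2$ |

The conditions of [1] cover none of the first three rows. The last region is bounded by a hyperbola, so Theorem 3 fails at rank two without any complexity assumption.

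## VII. CONCLUSION AND FUTURE WORK

Exact certification of active-set methods needs only linear inequalities when the start is arbitrary, has rank at most one, or is the large-slack limit for a soft-constrained problem. In the first two cases, one compact MILP verifies an iteration budget. From rank two onward, the quadratic inequalities found in [1] are a provable computational obstacle. In particular, recognizing nonempty regions for one prescribed warm start can be harder than doing so for all warm starts together.

These results are theoretical, and we have not compared the MILP numerically with region enumeration. That comparison, and the inclusion of the rounding-error model of [6], remain to be done.
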